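\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\inte}{\operatorname{int}}

\begin{document}
\title{The biconjugate of one quadratic over a $d$-polytope with $n$ facets can have $n^{d^2/2-O(d^{3/2})}$ pieces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The biconjugate of one quadratic over a polytope}
\institute{}
\maketitle

\begin{abstract}
The convex envelope of a quadratic function over a polygon has an explicit subdivision, from which Kumar and Lucet derive the conjugate. We determine how the size of these objects grows with the dimension. For fixed $d\ge16$, the largest number of analytic pieces in the convex envelope of one quadratic over a $d$-polytope with $n$ facets is $\Omega(n^{d^2/2-2d^{3/2}})$ and $O(n^{d^2/2+3d/2})$. The lower bound also counts vertices that every smooth subdivision of the conjugate must contain. Its exponent is asymptotically twice the upper bound $d^2/4$ for envelopes generated by the vertices of the polytope. The single bilinear term $x_1x_2$ already reaches the exponent $d^2/3-O(d)$.

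Over the $d$-dimensional box or simplex, the largest number of pieces in the envelope of a quadratic is $2^{\Theta(d^2)}$.
\end{abstract}

\section{Introduction}
Symbolic algorithms in computational convex analysis store a function as a subdivision of its domain, with one formula on each member. The size of the smallest such subdivision is a lower bound on the running time of all of them. We study this size for the conjugate $f^*$ and the biconjugate, or closed convex envelope, $f^{**}$ of a single quadratic restricted to a polytope.

The bivariate case is well developed. The envelope of $x_1x_2$ over a rectangle goes back to McCormick~\cite{mccormick}. Locatelli found its subdivision and formulas over any convex polygon~\cite{loc16}, and later a polynomial-time method to compute them~\cite{loc18}. Nonconvex polygons are treated in~\cite{goss}.

Kumar and Lucet~\cite{kl} propose a four-step computation of the biconjugate of a bivariate piecewise quadratic function, and the program is continued in~\cite{karmarkar}. The first two steps handle one quadratic over one polygon. Step (1) finds its envelope, and Step (2) conjugates the result. They describe the subdivision produced by Step (2), subject to a conjecture about one singular vertex, and compute it in linear time. Our question is how large the outputs of these two steps must be when the polygon is replaced by a polytope in $\R^d$.

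The question arises even for the term $x_1x_2$, since the constraints of a model usually involve other variables. One remedy is to project the constraints onto the plane first~\cite{muller}. Another is to add variables, since the convex hull of a quadratic equation over a polytope is second-order cone representable~\cite{santana}. Neither gives the size of the envelope in the original variables.

That size is easy to bound when the envelope is generated by the vertices of the polytope, as happens for concave and edge-concave functions~\cite{tardella}. A $d$-polytope with $n$ facets has $O(n^{\lfloor d/2\rfloor})$ vertices by the upper bound theorem~\cite{mcmullen}. A second use of that theorem, in $\R^{d+1}$, bounds the number of pieces by
\begin{equation}\label{eq:vertex}
O\big(n^{\lfloor d/2\rfloor\lceil d/2\rceil}\big)=O\big(n^{\lfloor d^2/4\rfloor}\big).
\end{equation}
Over the unit cube such an envelope has at most $d!$ pieces, because each has volume at least $1/d!$. The envelopes supported on Kuhn's triangulation attain this number~\cite{trx}. Over a simplex there is just one piece.

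We show that indefinite quadratics exceed all three bounds. For integers $p\ge0$ and $d\ge2(p+2)$, put
\begin{equation}\label{eq:exp}
e(d,p)=(p+1)\left(\left\lfloor\frac d{p+2}\right\rfloor-1\right)\left\lfloor\frac{d-p}2\right\rfloor .
\end{equation}
Fix \emph{any} quadratic on $\R^d$ whose Hessian has at least $p$ positive eigenvalues and at least one negative eigenvalue. Over a suitable polytope with at most $n$ facets, its envelope has $\Omega(n^{e(d,p)})$ affine pieces, and each of them forces a vertex in the subdivision of the conjugate (Theorem~\ref{th:lower}). For $x_1x_2$ the exponent is $d^2/3-O(d)$. For $p$ near $\sqrt d$ it is $d^2/2-O(d^{3/2})$, and we prove an upper bound with the same leading term (Theorem~\ref{th:size}). Over the box and the simplex, the worst case is $2^{\Theta(d^2)}$ pieces (Theorem~\ref{th:box}). We know of no published lower bound for these envelopes with an exponent quadratic in $d$.

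Three ingredients of the construction are borrowed. Polytopes whose planar shadows have $\Omega(n^{\lfloor d/2\rfloor})$ vertices are due to Amenta and Ziegler~\cite{az}. Our version with vertices on a parabola uses the folding idea found in~\cite{kp,yarotsky}. Multiplying face numbers by placing polygons in independent subspaces is classical; see~\cite{abs}. Sites of positive dimension were used by Aronov~\cite{aronov} to obtain Voronoi diagrams larger than those of points. Our task is to make all these effects occur for one quadratic on one convex polytope. We flatten about $2d$ polytopes, each of nearly full dimension, and place them on the boundary of a single polytope in $\R^d$. Contact points inside positive-dimensional faces then allow almost $d$ independent choices among about $n^{d/2}$ options, where vertices allow only about $d/2$ such choices.

Section~\ref{s:pre} fixes the notation. Section~\ref{s:low} gives the construction and Section~\ref{s:up} the upper bound. Section~\ref{s:box} treats boxes and simplices, and Section~\ref{s:conc} lists what remains open.

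\section{Preliminaries and notations}\label{s:pre}
The indicator function of a set $P$ is $I_P$, and $f^*(s)=\sup_x[\langle s,x\rangle-f(x)]$. We call $f:\R^d\to\R\cup\{+\infty\}$ \emph{admissible} if $\dom f$ is nonempty and compact and $f$ is continuous on it. The \emph{contact set} of an affine function $\ell\le f$ is $X(\ell)=\{x:f(x)=\ell(x)\}$.

For admissible $f$ the convex hull of the graph is compact. So $f^{**}(x)$ is the minimum of $\sum\theta_if(x_i)$ over all convex combinations $x=\sum\theta_ix_i$, and therefore
\begin{equation}\label{eq:contact}
\{x:f^{**}(x)=\ell(x)\}=\conv X(\ell)\quad\text{for every affine }\ell\le f .
\end{equation}
We write $X(s)$ for the contact set of $\langle s,\cdot\rangle-f^*(s)$. Then $\partial f^*(s)=\conv X(s)$.

\begin{definition}
A \emph{piece} of $f^{**}$ is a connected component of the set of points near which $f^{**}$ is finite and real-analytic. A \emph{flat} of $f$ is an affine function $\ell\le f$ whose contact set affinely spans $\R^d$.
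\end{definition}

Any subdivision of $\dom f^{**}$ into connected open cells with analytic formulas, up to a nowhere dense set, has at least as many cells as $f^{**}$ has pieces. The numbers of pieces and of flats do not change when we add an affine function to $f$ or make an invertible affine change of variables.

\begin{lemma}[Flats]\label{le:flat}
Let $f$ be admissible with at least $\varphi$ flats. Then $f^{**}$ has at least $\varphi$ affine pieces. If $\R^d$ is partitioned into connected $C^1$ submanifolds, on each of which the restriction of $f^*$ is $C^1$, then at least $\varphi$ members are single points.
\end{lemma}
\begin{proof}
By~\eqref{eq:contact}, a flat agrees with $f^{**}$ on a nonempty open set, hence on a whole piece by the identity theorem. This proves the first claim.

Distinct flats have distinct slopes. Suppose the slope $s$ of a flat lies in a member with a tangent vector $v\ne0$ at $s$. Since $f^*$ is finite and convex, differentiability along that member gives $(f^*)'(s;v)=-(f^*)'(s;-v)$. Then $\langle v,\cdot\rangle$ is constant on $\partial f^*(s)=\conv X(s)$, which is impossible for a flat.\qed
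\end{proof}

For admissible functions whose domains lie in a common bounded set, we write $f_j\to F$ for epi-convergence~\cite[Chapter~7]{rw}, which means:
\begin{itemize}
\item[(E1)] every $x\in\dom F$ is the limit of points $x_j$ with $f_j(x_j)\to F(x)$;
\item[(E2)] $\liminf f_j(x_j)\ge F(x)$ whenever $x_j\to x$ along a subsequence.
\end{itemize}
It is preserved by adding continuous functions that converge uniformly on bounded sets.

The piecewise linear interpolant of $t^2$ at the integers is
\[
\pi(t)=\max_{j\in\Z}\,[(2j+1)t-j(j+1)],
\]
and we set $\gamma(t)=\pi(t)-t^2$. If $\delta=\dist(t,\Z)$, then $\gamma(t)=\delta(1-\delta)\ge\delta/2$. In particular $\gamma$ is even and $1$-periodic. The function $\pi$ is increasing on $[0,\infty)$.

Finally, a nonempty polyhedron with last coordinate $h$ is \emph{upright} if $h\ge0$ on it, its other coordinates are bounded, and it is closed under increasing $h$. Its recession cone is then the positive $h$-axis.

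\section{The vertices of the conjugate}\label{s:low}
We build a model function with many flats and then approximate it by a quadratic over a polytope. The first lemma shows that the flats survive the approximation.

\begin{lemma}[Stability]\label{le:stab}
Suppose $f_j\to F$, and $F$ has $\varphi$ distinct flats with finite contact sets. Then $f_j$ has at least $\varphi$ flats for all large $j$.
\end{lemma}
\begin{proof}
It suffices to show that each such flat $\ell$ is a limit of flats $\ell_j$ of $f_j$. After subtracting $\ell$, we have $F\ge0$ with a finite zero set $X$ that affinely spans $\R^d$. Choose $\bar x\in\inte\conv X$ outside the affine hull of every $d$ points of $X$.

By (E1) and convexity, $f_j^{**}\le o(1)$ on a fixed ball around $\bar x$. By (E2) and compactness, $f_j\ge-o(1)$ everywhere. Thus $f_j^{**}\to0$ uniformly on the ball. Let $\ell_j$ be an affine minorant of $f_j^{**}$ that is exact at $\bar x$. Then $\ell_j(\bar x)\to0$ and $\ell_j\le o(1)$ on the ball, so the coefficients of $\ell_j$ tend to zero.

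Suppose that infinitely many $\ell_j$ are not flats. Their contact sets lie in hyperplanes. By~\eqref{eq:contact} and Carath\'eodory's theorem, $\bar x$ is a convex combination of $d$ contact points of each such $\ell_j$. Along a subsequence these points converge, and by (E2) their limits lie in $X$. This contradicts the choice of $\bar x$.\qed
\end{proof}

Next we encode many edges of the graph of $\pi$ with few inequalities.

\begin{lemma}[Folding]\label{le:fold}
Let $m,b\ge1$ be integers and $L=m^b$. There is a full-dimensional upright polyhedron $G\subset\R\times\R^{2b-2}\times\R$, with coordinates $(t,y,h)$ and at most $b(m+4)$ defining inequalities, whose projection onto the $(t,h)$-plane is $\{0\le t\le L,\ h\ge\pi(t)\}$.
\end{lemma}
\begin{proof}
For $b=1$ take this planar set, which has $m+2$ inequalities. Given $G$ for $L=m^b$, define $G'$ in the variables $(t',(t,y,h),h')$ by $(t,y,h)\in G$, $h\le L^2$, $0\le t'\le mL$, and, for $i=0,\dots,m$,
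\begin{equation}\label{eq:fold}
h'-t'^2\ \ge\ -(t'-iL)^2+
\begin{cases}h&\text{if $i$ is even,}\\ h-2Lt+L^2&\text{if $i$ is odd.}\end{cases}
\end{equation}
The terms $t'^2$ cancel, so we have added $m+4$ linear inequalities.

A point $t'\in[0,mL]$ lies between two consecutive multiples $iL$ with $0\le i\le m$. Let $v\in[0,L]$ be its distance to the one with $i$ even. Its distance to the other is $L-v$, and $\gamma(t')=\gamma(v)=\gamma(L-v)$. Note also that $\pi(t)-2Lt+L^2=\pi(L-t)$.

Take a point of $G'$. If $v\le t$, the even inequality gives
\[
h'-t'^2\ge\pi(t)-v^2\ge\pi(v)-v^2=\gamma(t').
\]
If $v>t$, the odd one gives $h'-t'^2\ge\pi(L-t)-(L-v)^2\ge\gamma(L-v)=\gamma(t')$. In both cases $h'\ge\pi(t')$.

Conversely, given $t'$, choose $t=v$, $h=\pi(v)$, a corresponding $y$, and any $h'\ge\pi(t')$. All inequalities~\eqref{eq:fold} hold, since $|t'-iL|\ge v$ for even $i$ and $|t'-iL|\ge L-v$ for odd $i$. So $G'$ has the required projection, and it is upright. The set $G\cap\{h\le L^2\}$ is full-dimensional because $G$ is and contains a point with $h=0$. Hence $G'$ is full-dimensional as well.\qed
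\end{proof}

We now place several such polyhedra on the boundary of one polytope. Let $z$ and $w$ be two of the coordinates of $\R^d$. For $\nu=1,\dots,K$, a \emph{layer} with index $\nu$ consists of an affine subspace $A_\nu\subset\{z=\nu,\ w=\nu^2\}$ and an upright polyhedron
\[
G_\nu\subset A_\nu\times\R^{d-1-\dim A_\nu}\times\R .
\]
The subspaces $A_\nu$ are disjoint. The layers therefore define an admissible function
\[
H(x)=\min\{h:(x,y,h)\in G_\nu\text{ for some }y\}\quad(x\in A_\nu),
\]
with $H=+\infty$ off these subspaces and where the set is empty. The point of the next lemma is that the hidden variables $y$ cost no additional dimensions.

\begin{lemma}[Gluing]\label{le:glue}
Suppose $G_\nu$ is defined by $n_\nu$ inequalities. For small $\eps>0$ there are polytopes $P_\eps\subset\R^d$, defined by $\sum_\nu n_\nu+K+2d+1$ inequalities, such that
\[
f_\eps=\eps^{-7}(w-z^2)+I_{P_\eps}\ \to\ H\qquad(\eps\to0).
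\]
\end{lemma}
\begin{proof}
Put $a_\nu=w-2\nu z+\nu^2$, so that
\begin{equation}\label{eq:tangent}
w-z^2=a_\nu-(z-\nu)^2 .
\end{equation}
The affine function $a_\nu$ is nonconstant, vanishes on $A_\nu$, and is at least $1$ on every other $A_\mu$. Complete it to an affine bijection
\[
(\xi_\nu,y_\nu,a_\nu):\R^d\to A_\nu\times\R^{d-1-\dim A_\nu}\times\R
\]
that maps each $x\in A_\nu$ to $(x,0,0)$, and set $T_\nu^\eps=(\xi_\nu,\eps^{-5}y_\nu,\eps^{-7}a_\nu)$.

Write the inequalities of $G_\nu$ as $\beta_{\nu i}(\xi,y,h)\le0$. The coefficient of $h$ in each $\beta_{\nu i}$ is nonpositive. The tilted inequalities $\beta_{\nu i}(\xi,y,h)\le\eps h$ define a polyhedron $G_\nu^\eps\supset G_\nu$. Let $B$ be a box that contains $\dom H$ in its interior and has $z$-range $[\frac12,K+\frac12]$. Define
\[
P_\eps=\{x\in B:\ w\ge\pi(z)-\eps^4,\ \ T_\nu^\eps(x)\in G_\nu^\eps\text{ for all }\nu\}.
\]
On $B$, the condition on $w$ amounts to $K+1$ linear inequalities, which gives the count.

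\textbf{Property (E1).} Take $(x,y,h)\in G_\nu$ with $h=H(x)$, and put $x_\eps=(T_\nu^\eps)^{-1}(x,y,h)$. Then $x_\eps=x+O(\eps^5)$. For small $\eps$, the point $x_\eps$ thus lies in $B$ and satisfies $w\ge\pi(z)-\eps^4$. For $\mu\ne\nu$ we have $a_\mu(x_\eps)\ge\frac12$. At $T_\mu^\eps(x_\eps)$, the right side of each tilted inequality is therefore at least $\eps^{-6}/2$, while the left side is at most $O(\eps^{-5})$. Hence $x_\eps\in P_\eps$. By~\eqref{eq:tangent}, $f_\eps(x_\eps)=h-O(\eps^3)$.

\textbf{Property (E2).} Let $x_\eps\to x$ along a sequence $\eps\to0$. Passing to a subsequence, we may assume that $f_\eps(x_\eps)$ tends to its lower limit and is bounded above by a constant $C$. At $x_\eps$,
\[
\gamma(z)-\eps^4\le w-z^2\le C\eps^7 .
\]
So $z(x_\eps)=\nu+O(\eps^4)$ for a fixed $\nu\in\{1,\dots,K\}$. Write $T_\nu^\eps(x_\eps)=(\xi_\eps,y_\eps,h_\eps)$. By~\eqref{eq:tangent}, $h_\eps=f_\eps(x_\eps)+O(\eps)$, so $h_\eps$ is bounded above.

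The points $(\xi_\eps,y_\eps,h_\eps)$ are bounded. Otherwise, dividing the tilted inequalities by the norms of these points would give, in the limit, a nonzero recession direction of $G_\nu$ with $h\le0$. A subsequence therefore converges to some $(\xi,y,h)\in G_\nu$. Boundedness also forces $y_\nu(x)=0$ and $a_\nu(x)=0$. Thus $x=\xi\in A_\nu$, and $H(x)\le h=\lim f_\eps(x_\eps)$.\qed
\end{proof}

It remains to choose the layers. They use $p$ further coordinates $u\in\R^p$, which will carry the convex part of the quadratic.

\begin{proposition}[Model]\label{pr:model}
Let $p\ge0$, $d\ge2(p+2)$ and $m\ge1$ be integers. There are $K\le2d$ layers in $\R^d$, each with at most $4dm$ inequalities, such that $F=H+\|u\|^2$ has at least $m^{e(d,p)}$ flats with finite contact sets.
\end{proposition}
\begin{proof}
Put $k=\lfloor d/(p+2)\rfloor-1$, $b=\lfloor(d-p)/2\rfloor$ and $L=m^b$. Name the coordinates of $\R^d$ as
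\[
\lambda\in\R^k,\qquad \zeta^1,\dots,\zeta^k\in\R^{p+1},\qquad (z,w,u,v)\in\R^{d_1},
\]
where $d_1=d-k(p+2)\ge p+2$ and $v\in\R^{d_1-p-2}$. We use two kinds of layers and number them in any order. In the layer with index $\nu$ we have $(z,w)=(\nu,\nu^2)$.

\textbf{Point layers.} Take $d_1+1$ points with $\lambda=0$ and $\zeta=0$. Three of them have $(u,v)=0$. For the others, $(u,v)$ runs through the unit vectors of $\R^{d_1-2}$. These points affinely span the subspace $\{\lambda=0,\ \zeta=0\}$. Each is a layer with $G_\nu=\{y=0,\ h\ge1-\|u\|^2\}$, defined by $2d-1$ inequalities. At these points $F=1$.

\textbf{Folded layers.} There is one for each $\alpha\in\{1,\dots,k\}$, $i\in\{1,\dots,p+1\}$ and $\sigma\in\{0,1\}$. Its subspace $A_\nu$ is parametrized by $(t,u)\in\R\times\R^p$ as follows. The vector $\lambda$ is the $\alpha$th unit vector, $\zeta_i^\alpha=2t+\sigma$, and the other $p$ entries of $\zeta^\alpha$ form the vector $u$. The other blocks of $\zeta$ vanish, and so does $v$.

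This layer has $d-p-2\in\{2b-2,2b-1\}$ hidden variables. If there is a spare one, we set it to zero. With $G$ from Lemma~\ref{le:fold}, define $G_\nu$ by
\[
u\in[0,2L]^p,\qquad \big(t,\ y,\ (h-1-4\sigma t-\sigma)/4\big)\in G .
\]
This takes at most $b(m+4)+2p+2\le4dm$ inequalities. For $t\in[0,L]$ and $u\in[0,2L]^p$ we get
\begin{equation}\label{eq:F}
F=1+4\pi(t)+4\sigma t+\sigma+\|u\|^2=1+\|\zeta^\alpha\|^2+4\gamma(t).
\end{equation}
The total number of layers is $K=d_1+1+2k(p+1)=d+kp+1\le2d$.

\textbf{Flats.} Choose $c^1,\dots,c^k\in\{\frac12,\frac32,\dots,2L-\frac12\}^{p+1}$ arbitrarily, and put
\[
\ell_c=1+\sum_{\alpha=1}^k\Big[2\langle c^\alpha,\zeta^\alpha\rangle-\big(\|c^\alpha\|^2-\tfrac14\big)\lambda_\alpha\Big].
\]
On the point layers, $F=\ell_c$. On the layer $(\alpha,i,\sigma)$, equation~\eqref{eq:F} gives
\[
F-\ell_c=\sum_{j\ne i}(\zeta_j^\alpha-c_j^\alpha)^2+\Big[(\zeta_i^\alpha-c_i^\alpha)^2-\tfrac14+4\gamma(t)\Big].
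\]
The bracket is the piecewise linear interpolant of $(\zeta_i^\alpha-c_i^\alpha)^2-\frac14$ at the nodes $\zeta_i^\alpha=\sigma,\sigma+2,\dots,\sigma+2L$. It vanishes at whichever of the two integers $c_i^\alpha\pm\frac12$ has parity $\sigma$, and it is positive at every other node. Hence $\ell_c\le F$, with exactly one contact point in each layer.

For fixed $\alpha$, the contact points have $\lambda$ equal to the $\alpha$th unit vector and $\zeta^\alpha=c^\alpha\pm\frac12\mathbf e_i$ for $i=1,\dots,p+1$, where $\mathbf e_i$ denotes a unit vector. Modulo the subspace spanned by the point layers, they span the $p+2$ directions $(\lambda_\alpha,\zeta^\alpha)$. The contact set therefore spans $\R^d$, and $\ell_c$ is a flat. There are $(2L)^{k(p+1)}\ge m^{e(d,p)}$ choices of $c$, and they give distinct functions.\qed
\end{proof}

The three lemmas and the model now combine into the lower bound.

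\begin{theorem}[Lower bound]\label{th:lower}
Let $p\ge0$, $d\ge2(p+2)$ and $n\ge10d^2$. Let $q$ be any quadratic on $\R^d$ whose Hessian has at least $p$ positive eigenvalues and at least one negative eigenvalue. There is a $d$-polytope $P$ with at most $n$ facets such that $f=q+I_P$ has at least
\[
\left\lfloor\frac{n}{10d^2}\right\rfloor^{e(d,p)}
\]
flats, with $e(d,p)$ as in~\eqref{eq:exp}. Hence $f^{**}$ has at least this many affine pieces, and every subdivision for $f^*$ as in Lemma~\ref{le:flat} has at least this many vertices.
\end{theorem}
\begin{proof}
Apply Proposition~\ref{pr:model} with $m=\lfloor n/(10d^2)\rfloor$. Lemma~\ref{le:glue} gives polytopes $P_\eps$ with at most $8d^2m+4d+1\le n$ facets.

After a linear change of variables and removal of the affine part, $q=-z^2+\|u\|^2+q_0$, where $q_0$ is a quadratic form in the remaining coordinates. Scale $z$ by $\eps^{-7/2}$, scale the remaining coordinates by $\eps$, and add the linear function $\eps^{-7}w$. This shows that
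\[
\tilde f_\eps=\eps^{-7}(w-z^2)+\|u\|^2+\eps^2q_0+I_{P_\eps}
\]
has as many flats as $q+I_P$, for an invertible linear image $P$ of $P_\eps$. By Lemma~\ref{le:glue}, $\tilde f_\eps\to F$. By Lemma~\ref{le:stab}, $\tilde f_\eps$ has at least $m^{e(d,p)}$ flats for some small $\eps$. The existence of a flat shows that $P$ is full-dimensional.\qed
\end{proof}

\begin{example}
For $q=x_1x_2$ we take $p=1$. Each block of the model is then the function $1+\zeta_1^2+\zeta_2^2$ on the lines of a square grid, extended linearly between alternate lines. A flat selects one grid square in each block and touches the midpoints of its four sides. The exponent satisfies
\[
e(d,1)\ge(d-2)(d-5)/3\qquad(d\ge6),
\]
which exceeds the exponent in~\eqref{eq:vertex} for every $d\ge27$. For instance, $e(27,1)=208$, while $\lfloor27^2/4\rfloor=182$.
\end{example}

\section{The pieces of the biconjugate}\label{s:up}
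We now bound the number of all pieces, affine or not, without any genericity assumption. Let $f=q+I_P$, where $q$ is a quadratic and $P$ is a $d$-polytope with $n$ facets and $N$ nonempty faces, counting $P$ itself.

Let $\mathcal E$ be the set of faces on whose affine hull $q$ is strictly convex, including the vertices. For $E\in\mathcal E$, the function $\langle s,x\rangle-q(x)$ has a unique maximizer $x_E(s)$ over $\aff E$. Call the maximum $g_E(s)$. The map $x_E$ is affine, and $g_E$ is a convex polynomial of degree at most two with $\nabla g_E=x_E$. We say that $E$ is \emph{active} at $s$ if $x_E(s)\in P$ and $g_E(s)=f^*(s)$.

\begin{lemma}[Faces]\label{le:face}
Every extreme point of $\conv X(s)$ equals $x_E(s)$ for a face $E$ active at $s$. In particular,
\begin{equation}\label{eq:max}
f^*(s)=\max\{g_E(s):E\in\mathcal E,\ x_E(s)\in P\}.
\end{equation}
\end{lemma}
\begin{proof}
An extreme point $x$ belongs to $X(s)$. Let $E$ be the face that contains $x$ in its relative interior. On $\aff E$, the function $q-\langle s,\cdot\rangle$ has a local minimum at $x$, so its gradient vanishes and its Hessian is positive semidefinite there. A null direction of that Hessian would give a segment in $X(s)$ with midpoint $x$. So $E\in\mathcal E$ and $x=x_E(s)$.\qed
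\end{proof}

We use the following bound of Basu, Pollack and Roy~\cite{bpr}. Let $V\subset\R^a$ be a real variety of dimension $r$, defined by polynomials of degree at most $D$, and take $S$ further polynomials of degree at most $D$. The sets of points of $V$ on which these polynomials have prescribed signs have, in total, at most
\begin{equation}\label{eq:bpr}
\sum_{j=0}^r\binom Sj4^jD(2D-1)^{a-1}
\end{equation}
connected components.

\begin{proposition}[Number]\label{pr:count}
The pieces of $f^{**}$ cover almost all of $P$. Their number is at most $(Cdn)^dN^{d+1}$, where $C$ is an absolute constant.
\end{proposition}
\begin{proof}
Consider a tuple $T=(E_0,\dots,E_k)$ of distinct faces in $\mathcal E$, with $0\le k\le d$. Abbreviate $x_i=x_{E_i}$, $g_i=g_{E_i}$ and $Q_i=\nabla^2g_i\succeq0$. Let $A(s)$ be the matrix with columns $x_i(s)-x_0(s)$ for $i=1,\dots,k$. The set
\[
M_T'=\{s:\ g_0(s)=\dots=g_k(s),\ \operatorname{rank}A(s)=k\}
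\]
is empty or an analytic manifold of dimension $d-k$, with tangent space $\ker A(s)^{\top}$. Let $\Theta$ be the open simplex of weights $(\theta_0,\dots,\theta_k)$, and define
\[
\Psi_T:M_T'\times\Theta\to\R^d,\qquad\Psi_T(s,\theta)=\sum_i\theta_ix_i(s).
\]

Each $x\in\inte P$ has a subgradient $s\in\partial f^{**}(x)$, and then $x\in\conv X(s)$. So $x$ is a convex combination, with positive weights, of affinely independent extreme points of that set. By Lemma~\ref{le:face}, $x=\Psi_T(s,\theta)$ for some $T$ whose faces are all active at $s$.

\textbf{Critical points.} The kernel of the differential of $\Psi_T$ is given by
\[
\Big(\sum_i\theta_iQ_i\Big)\dot s+A\dot\theta=0,\qquad A^{\top}\dot s=0,
\]
where $\dot\theta\in\R^k$. Multiplying the first equation by $\dot s^{\top}$ shows that $Q_i\dot s=0$ for all $i$, and then $\dot\theta=0$. So the kernel does not depend on the positive weights $\theta_i$. It is trivial exactly when
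\[
\Delta(s)=\det\begin{pmatrix}\sum_iQ_i&A(s)\\A(s)^{\top}&0\end{pmatrix}\ne0 .
\]
Let $M_T=\{s:g_0(s)=\dots=g_k(s),\ \Delta(s)\ne0\}$, an open subset of $M'_T$. By Sard's theorem, the image of $(M'_T\setminus M_T)\times\Theta$ has measure zero.

\textbf{Cells.} For each $E\in\mathcal E$, take the polynomial $g_E-g_0$ and the slacks of the $n$ facet inequalities at $x_E(s)$. This gives at most $S=(n+1)N$ polynomials. By~\eqref{eq:max}, their signs at $s\in M_T$ determine whether all faces of $T$ are active.

From each connected component of $M_T$, remove the zeros of those polynomials that do not vanish identically on it. The removed set has measure zero in $M_T$. Each connected component $U$ of the remainder is open in $M_T$, and is a connected component of a set of constant signs. Keep those $U$ on which all faces of $T$ are active. The sets $W=\Psi_T(U\times\Theta)$ are open and connected, and together they cover almost all of $P$. By~\eqref{eq:contact},
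\begin{equation}\label{eq:formula}
f^{**}(\Psi_T(s,\theta))=\langle s,\Psi_T(s,\theta)\rangle-g_0(s)\qquad(s\in U,\ \theta\in\Theta).
\end{equation}
Since $\Psi_T$ has analytic local inverses, $f^{**}$ is analytic on $W$. Every piece is open, so it meets some $W$ and then contains it.

\textbf{Count.} The set $M_T$ is homeomorphic to the variety
\[
\{(s,\eta)\in\R^{d+1}:\ g_0(s)=\dots=g_k(s),\ \eta\Delta(s)=1\},
\]
which has dimension $d-k$ if it is nonempty. Its equations have degree at most $2d+1$. By~\eqref{eq:bpr}, each $T$ gives at most $2(4S)^{d-k}(2d+1)(4d+1)^d$ sets $U$. There are at most $N^{k+1}$ tuples of length $k+1$. Summing over $k$ gives the bound.\qed
\end{proof}

The same description limits the algebraic degree of a piece. We need this in Section~\ref{s:box}.

\begin{proposition}[Degree]\label{pr:deg}
If $f^{**}$ has $\kappa$ pieces, then a nonzero polynomial of degree at most $2^{2d+1}\kappa$ vanishes on the graph of $f^{**}$ over $\inte P$.
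\end{proposition}
\begin{proof}
Each piece contains a set $W$ from the previous proof. By~\eqref{eq:formula}, the graph over $W$ is the projection to $(x,\tau)$ of a set of solutions $(s,\theta,x,\tau)$ of
\[
g_i(s)=g_0(s)\ \ (1\le i\le k),\quad \sum_i\theta_i=1,\quad x=\sum_i\theta_ix_i(s),\quad \tau=\langle s,x\rangle-g_0(s).
\]
These are $d+k+2$ equations in $2d+k+2$ unknowns. One is linear, and the others, at most $2d+1$ in number, have degree at most two. Their Jacobian has full rank at the solutions in question, because $A(s)$ has rank $k$. Near such a solution, the complex solution set thus lies in one irreducible component, of dimension $d$.

By B\'ezout's inequality~\cite{heintz}, the degree of this component is at most the product of the degrees of the equations, hence at most $2^{2d+1}$. The closure of a linear projection has no larger dimension or degree. Here it contains an open part of the graph, so it is a hypersurface of degree at most $2^{2d+1}$. The real or the imaginary part of its equation is a nonzero real polynomial that vanishes on that open part. By the identity theorem it vanishes over the whole piece. Multiply these polynomials over all pieces, and use that the pieces are dense and $f^{**}$ is continuous on $\inte P$.\qed
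\end{proof}

Theorem~\ref{th:lower} and Proposition~\ref{pr:count} determine the leading term of the exponent.

\begin{theorem}[Worst-case size]\label{th:size}
Fix $d\ge16$. Let $\kappa_d(n)$ be the largest number of pieces of $(q+I_P)^{**}$, over all quadratics $q$ and all $d$-polytopes $P$ with at most $n$ facets. There are constants $c_d,C_d>0$ such that, for $n\ge10d^2$,
\[
c_d\,n^{d^2/2-2d^{3/2}}\ \le\ \kappa_d(n)\ \le\ C_d\,n^{d^2/2+3d/2}.
\]
The same bounds hold for the largest number of flats.
\end{theorem}
\begin{proof}
The upper bound theorem~\cite{mcmullen} gives $N=O(n^{\lfloor d/2\rfloor})$. Proposition~\ref{pr:count} then gives the exponent $(d+1)\lfloor d/2\rfloor+d\le d^2/2+3d/2$.

For the lower bound, put $r=\lceil\sqrt d\,\rceil$ and $p=r-2$, so that $d\ge2(p+2)$. We have
\[
(p+1)\left(\left\lfloor\frac dr\right\rfloor-1\right)\ge d-\Big(\frac dr+2r-2\Big),\qquad
\left\lfloor\frac{d-p}2\right\rfloor\ge\frac{d-(r-1)}2 .
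\]
The two subtracted quantities add up to $d/r+3r-3\le4\sqrt d$. Hence $e(d,p)\ge(d^2-4d^{3/2})/2$, and Theorem~\ref{th:lower} applies. Lemma~\ref{le:flat} shows that there are no more flats than pieces.\qed
\end{proof}

\section{Boxes and simplices}\label{s:box}
So far the quadratic was prescribed and the polytope was ours to choose. We now reverse these roles. Lemma~\ref{le:glue} spends too many facets for this purpose, so we let all blocks share one copy of the folded polyhedron.

\begin{lemma}[Sharing]\label{le:share}
Let $b,k\ge1$. There are a polytope $R\subset\R^{2b+2k}$ defined by at most $6b+2k+4$ inequalities, affine functions $\lambda_0,\dots,\lambda_k$, and a quadratic $q_0$ with the following properties.
\begin{enumerate}
\item The $\lambda_i$ sum to $1$, and each is a nonnegative linear combination of the slacks of the inequalities of $R$.
\item If $Z$ is the set of points of $R$ at which some $\lambda_i$ equals $1$, then $q_0+I_Z$ has at least $2^{bk}$ flats.
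\end{enumerate}
\end{lemma}
\begin{proof}
Take $G$ from Lemma~\ref{le:fold} with $m=2$ and $L=2^b$. Use the variables $(t,y,h)\in\R^{2b}$ and $\lambda_i,\zeta_i\in\R$ for $i=1,\dots,k$. Put $\lambda_0=1-\sum_{i\ge1}\lambda_i$, and define $R$ by
\[
(t,y,h)\in G,\quad h\le L^2,\quad 0\le\zeta_i\le L\lambda_i,\quad \lambda_0\ge0,\quad \Big|t-\sum_i\zeta_i\Big|\le L\lambda_0 .
\]
The count and the first property are immediate. Let $q_0=(1-\lambda_0)h$. For $J=(j_1,\dots,j_k)\in\{0,\dots,L-1\}^k$, set
\[
\ell_J=\sum_{i=1}^k\big[(2j_i+1)\zeta_i-j_i(j_i+1)\lambda_i\big].
\]
Where $\lambda_0=1$, we have $\zeta=0$ and $q_0=\ell_J=0$, while $(t,y,h)$ ranges over the full-dimensional set $G\cap\{h\le L^2\}$. Where $\lambda_i=1$ with $i\ge1$, we have $\zeta_i=t$, the other $\zeta_j$ vanish, and $q_0=h\ge\pi(t)\ge\ell_J$. Equality holds at points with $h=t^2$ and $t\in\{j_i,j_i+1\}$. These contacts supply the two directions $(\lambda_i,\zeta_i)$, so $\ell_J$ is a flat.\qed
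\end{proof}

We realize $R$ as a slice of the given polytope. A flat of the slice need not come from a flat of the whole polytope, so we count algebraic degree instead.

\begin{theorem}[Boxes and simplices]\label{th:box}
Let $d\ge16$, and let $P$ be a $d$-polytope with a vertex that lies in exactly $d$ facets. There is a quadratic $q$ such that $(q+I_P)^{**}$ has at least $2^{d^2/48-3d}$ pieces. For the box $[0,1]^d$ and for the $d$-simplex, the largest number of pieces over all quadratics is $2^{\Theta(d^2)}$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{le:share} with $b=\lfloor(d-4)/12\rfloor$ and $k=\lfloor(d-4)/4\rfloor$. Then $R$ is full-dimensional and is defined by at most $d$ inequalities. Choose affine coordinates in which the given vertex is the origin, $P\subset\R^d_+$, and $P$ agrees with $\R^d_+$ near the origin.

Let $\iota:\R^{2b+2k}\to\R^d$ list the slacks of $R$, padded with ones and multiplied by a small positive constant. This affine map is injective because $R$ is bounded. Its image $Y$ satisfies $P\cap Y=\iota(R)$, and $\iota(\inte R)\subset\inte P$. Let $\iota^-$ be an affine left inverse of $\iota$. By Lemma~\ref{le:share}, there are linear functions $\Lambda_i$, nonnegative on $\R^d_+$, with $\Lambda_i\circ\iota=\lambda_i$. The quadratic
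\[
\omega=\dist(\cdot,Y)^2+\sum_{0\le i<j\le k}\Lambda_i\Lambda_j
\]
is nonnegative on $P$, and its zero set in $P$ is $\iota(Z)$. For integers $M\ge1$, put
\[
f_M=q_0\circ\iota^-+M\omega+I_P .
\]

For each flat $\ell_J$, fix a closed ball $B_J$ in the interior of the convex hull of its contact set. Convexity gives $f_M^{**}\circ\iota\le\ell_J$ on $B_J$. For every $\eta>0$, compactness of $P$ gives $f_M\ge\ell_J\circ\iota^--\eta$ once $M$ is large. Hence
\begin{equation}\label{eq:limit}
f_M^{**}\circ\iota\to\ell_J\quad\text{uniformly on }B_J .
\end{equation}

Suppose that every $f_M^{**}$ has fewer than $2^{bk-2d-1}$ pieces. By Proposition~\ref{pr:deg}, a nonzero polynomial $\Phi_M$ of degree less than $2^{bk}$ vanishes on its graph over $\inte P$. Choose a small generic vector $v_M\in\R^d$ such that
\begin{itemize}
\item $\tilde\Phi_M(x,\tau)=\Phi_M(\iota(x)+v_M,\tau)$ is not the zero polynomial, and
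\item for $x$ in any $B_J$, the point $\iota(x)+v_M$ lies in $\inte P$, and the values of $f_M^{**}$ at this point and at $\iota(x)$ differ by at most $1/M$.
\end{itemize}
Normalize the coefficient vector of $\tilde\Phi_M$ to length one, and pass to a convergent subsequence. The limit is a nonzero polynomial of degree less than $2^{bk}$. By~\eqref{eq:limit} it vanishes on the graph of $\ell_J$ over $B_J$ for every $J$. It is thus divisible by the $2^{bk}$ distinct linear polynomials $\tau-\ell_J(x)$, a contradiction.

So some $f_M^{**}$ has at least $2^{bk-2d-1}$ pieces, and
\[
bk-2d-1\ge(d-15)(d-7)/48-2d-1\ge d^2/48-3d .
\]
The box and the simplex have $n\le2d$ and $N\le3^d$, so Proposition~\ref{pr:count} gives the upper bound $2^{O(d^2)}$.\qed
\end{proof}

\section{Conclusion and future work}\label{s:conc}
In dimension $d$, the worst-case size of the output of Step (1) in~\cite{kl} has exponent $(\frac12+o(1))d^2$. Step (2) must produce at least $n^{d^2/2-O(d^{3/2})}$ vertices in the worst case, if it returns the whole subdivision. No choice of algorithm avoids these bounds. By~\eqref{eq:max}, however, the conjugate uses only $O(n^{\lfloor d/2\rfloor})$ distinct formulas, and these can be listed directly from the faces of $P$. A method for higher dimensions should therefore skip the envelope and keep the conjugate as an implicit maximum. Our lower bounds do not apply to such implicit descriptions or to formulations with additional variables.

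Several gaps remain. For the term $x_1x_2$, the coefficient of $d^2$ in the exponent lies between $1/3$ and $1/2$. For general quadratics, we do not know whether the loss of order $d^{3/2}$ in Theorem~\ref{th:size} is necessary. The bounds are far apart in small dimensions, and Theorem~\ref{th:lower} does not cover $d=3$. We have also not estimated the bit size of the coefficients in the constructions.

\end{document}
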